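# Active and Passive Coherent Equalizers for Scalar Quantum Channels: Elementary Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives short, self-contained proofs of the two theorems of Ugrinovskii and James that compare active and passive coherent equalizers of a scalar passive quantum channel. The first theorem concerns a thermal input. If the Wiener gain has modulus at most one and the frequency-wise optimum is attained by a rational function, then a passive, possibly noncausal, equalizer is optimal. The second concerns a squeezed input and a static channel with transmittance strictly between zero and one. In that case every optimal equalizer is active, and a static one performs equally well. Both proofs rest on the fact that one filter coefficient enters the physical realizability constraint but not the cost. They use no Lagrange multipliers and never compute the constrained optimum.

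## I. Introduction

A coherent equalizer is a quantum system that processes the output of a communication channel in order to recover its input. It must preserve the canonical commutation relations, so minimizing its mean-square error is a nonconvex constrained problem. Ugrinovskii and James posed this problem for passive filters in [2], and asked in [1] whether active filters can do better. Their answer consists of two theorems, one for thermal and one for squeezed inputs.

The arXiv version of [1] states these theorems and indicates a method, but omits the proofs. For the thermal theorem, an auxiliary problem is solved at each frequency by Lagrange multipliers, and the solution splits into three regimes [1, Lemma 2]. Multipliers are also proposed there for the auxiliary problem with a squeezed input. The subsequent papers [3], [4], [5] deal with passive equalizers, while [6] compares suboptimal active and passive designs under an LQG criterion. We know of no later proof of either theorem, so our point of comparison is the method indicated in [1].

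Here both theorems are proved in full, without solving the auxiliary problems. The creation part of the vacuum noise injected into the filter contributes nothing to the cost. Whenever its coefficient is nonzero, it can absorb any small change in the other coefficients, and the constraint locally disappears. Lemma 1 records this observation. Each theorem then requires one comparison with a competing set of coefficients and one explicit matrix completion.

Several ingredients are borrowed. The theorems, and the plan of optimizing the first row of the filter before completing the matrix, are due to Ugrinovskii and James [1], [2]. The unconstrained optimum is the noncausal Wiener gain [7]. The need for a creation-operator noise term when the gain exceeds one is familiar from the theory of linear amplifiers [8]. The paraunitary completion in Theorem 1 is classical [9], and special cases appear in [2]. The existence of symplectic completions is also standard, for instance in the dilation of Gaussian channels [10]. Lemma 2 only writes one down, to keep the argument self-contained.

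Sections II and III set up the channel and the equalization problem. Section IV contains the theorems and their proofs, and Section V concludes.

*Notation.* The symbol $^*$ denotes the conjugate of a number or the adjoint of an operator. For a matrix $X$, we write $X^\#$, $X^T$, $X^\dagger$ for its entrywise conjugate, transpose and conjugate transpose. For a transfer function, $X^\sim(s)=X(-s^*)^\dagger$, so that $X^\sim(i\omega)=X(i\omega)^\dagger$. Finally,

$$
J=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\qquad
\Delta(H,T)(s)=\begin{bmatrix}H(s)&T(s)\\ T(s^*)^\#&H(s^*)^\#\end{bmatrix}.
$$

## II. A Scalar Model of a Passive Quantum Channel

We use the model of [1, Section IV]. A scalar message field $b$ and a scalar noise field $w$ enter a passive channel, whose transfer function $G(s)$ is a stable rational $2\times2$ matrix, unitary on the imaginary axis. The received field is $y_b=G_{11}b+G_{12}w$, and

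$$
|G_{11}(i\omega)|^2+|G_{12}(i\omega)|^2=1. \tag{1}
$$

The channel is called *static* if $G$ is constant.

The receiver also has a scalar vacuum field $z$ at its disposal. The fields $b$, $w$, $z$ are mutually uncorrelated, zero-mean Gaussian white noises. The intensity matrices of the pairs $(b,b^*)$, $(w,w^*)$, $(z,z^*)$ are the positive semidefinite matrices

$$
F_b=\begin{bmatrix}1+\sigma_b^2&\pi_b\\ \pi_b^*&\sigma_b^2\end{bmatrix},\quad
F_w=\begin{bmatrix}1+\sigma_w^2&0\\0&\sigma_w^2\end{bmatrix},\quad
F_z=\begin{bmatrix}1&0\\0&0\end{bmatrix}.
$$

The input is *thermal* if $\pi_b=0$ and *squeezed* if $\pi_b\ne0$. Put

$$
\psi(i\omega)=\sigma_b^2|G_{11}(i\omega)|^2+\sigma_w^2|G_{12}(i\omega)|^2\ge0 .
$$

By (1),

$$
1+\psi(i\omega)=(1+\sigma_b^2)|G_{11}(i\omega)|^2+(1+\sigma_w^2)|G_{12}(i\omega)|^2. \tag{2}
$$

## III. Coherent Equalization of the Scalar Channel

An equalizer is a transfer function $\Xi=\Delta(H,T)$ with $2\times2$ blocks $H$ and $T$. It acts on $(y_b,z,y_b^*,z^*)$, and its first output is the estimate

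$$
\hat b=H_{11}y_b+H_{12}z+T_{11}y_b^*+T_{12}z^*.
$$

Let $\mathcal H$ be the set of equalizers that are *physically realizable* in the sense of [1], that is,

$$
\Xi J\Xi^\sim=J. \tag{3}
$$

Causality is not required. The *passive* equalizers are the members of $\mathcal H$ with $T=0$. They form the set $\mathcal H_p$, and for them (3) amounts to $HH^\sim=I$.

Denote the first row of $\Xi(i\omega)$ by

$$
r_\Xi(\omega)=\big(H_{11}(i\omega),H_{12}(i\omega),T_{11}(i\omega),T_{12}(i\omega)\big).
$$

The $(1,1)$ entry of (3) says that this row belongs to

$$
\mathcal R=\big\{r=(h_1,h_2,t_1,t_2)\in\mathbf C^4:\ |h_1|^2+|h_2|^2-|t_1|^2-|t_2|^2=1\big\}. \tag{4}
$$

The relaxed class $\bar{\mathcal H}$ consists of all $\Xi=\Delta(H,T)$ with $r_\Xi(\omega)\in\mathcal R$ for every real $\omega$. Thus $\mathcal H_p\subseteq\mathcal H\subseteq\bar{\mathcal H}$.

Let $e=\hat b-b$ be the error, and let $r=r_\Xi(\omega)$. The frequency responses from $(b,b^*)$, $(w,w^*)$ and $(z,z^*)$ to $e$ are

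$$
\begin{aligned}
E_b&=\big[\,h_1G_{11}(i\omega)-1,\ \ t_1G_{11}(-i\omega)^*\,\big],\\
E_w&=\big[\,h_1G_{12}(i\omega),\ \ t_1G_{12}(-i\omega)^*\,\big],\qquad E_z=[\,h_2,\ \ t_2\,].
\end{aligned}
$$

The power spectrum density $P_{e,e}(i\omega)=E_bF_bE_b^\dagger+E_wF_wE_w^\dagger+E_zF_zE_z^\dagger$ therefore equals

$$
\begin{aligned}
p_\omega(r)={}&(1+\sigma_b^2)|h_1G_{11}(i\omega)-1|^2+(1+\sigma_w^2)|G_{12}(i\omega)|^2|h_1|^2\\
&+|h_2|^2+\psi(-i\omega)|t_1|^2\\
&+2\,\mathrm{Re}\big[\pi_b\,(h_1G_{11}(i\omega)-1)\,G_{11}(-i\omega)\,t_1^*\big],
\end{aligned} \tag{5}
$$

in agreement with [1, Eq. (27)]. The coherent equalization problem is

$$
\min_{\Xi\in\mathcal H}C(\Xi),\qquad C(\Xi)=\sup_\omega p_\omega\big(r_\Xi(\omega)\big). \tag{6}
$$

The auxiliary problems of [1, Eqs. (30), (43)] amount to minimizing $p_\omega$ over $\mathcal R$, since only the first row of $\Xi$ enters their cost and constraint.

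## IV. The Main Results

When $t_1=0$, we can use (2) to complete the square in (5):

$$
p_\omega(h_1,h_2,0,t_2)=(1+\psi(i\omega))\,|h_1-W_\omega|^2+|h_2|^2+d_\omega. \tag{7}
$$

Here $d_\omega$ does not depend on the row, and

$$
W_\omega=\frac{(1+\sigma_b^2)\,G_{11}(i\omega)^*}{1+\psi(i\omega)} \tag{8}
$$

is the Wiener gain. The next lemma holds for any $\pi_b$ and serves both theorems.

**Lemma 1.** *Let $r$ minimize $p_\omega$ over $\mathcal R$, and suppose $t_2\ne0$. Then $h_2=0$. If in addition $t_1=0$, then $h_1=W_\omega$ and $|W_\omega|>1$.*

*Proof.* Since $t_2\neq0$, (4) gives $|h_1|^2+|h_2|^2>1+|t_1|^2$. This strict inequality persists under small changes of $(h_1,h_2)$, so after such a change we can return to $\mathcal R$ by adjusting $t_2$ alone. The cost (5) does not involve $t_2$. Hence, with $t_1$ fixed, $(h_1,h_2)$ is an unconstrained local minimizer of (5).

The variable $h_2$ enters (5) only through $|h_2|^2$, so $h_2=0$. If $t_1=0$, then (7) gives $h_1=W_\omega$, and (4) gives $|h_1|^2=1+|t_2|^2>1$. ∎

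### A. Thermal input, $\pi_b=0$: Conditions for a passive equalizer to be optimal

The following is [1, Theorem 1]. The hypothesis $|W_\omega|\le1$ is condition (39) of that paper.

**Theorem 1.** *Let $\pi_b=0$ and $|W_\omega|\le1$ for all real $\omega$. Suppose $\bar\Xi=\Delta(\bar H,\bar T)$ is a rational transfer function such that $r_{\bar\Xi}(\omega)$ minimizes $p_\omega$ over $\mathcal R$ for every real $\omega$. Then:*

*(i) $\bar T_{11}(s)=\bar T_{12}(s)=0$ identically;*

*(ii) $\bar\Xi$ belongs to $\bar{\mathcal H}$ and minimizes $C$ over $\bar{\mathcal H}$;*

*(iii) problem (6) has an optimal solution in $\mathcal H_p$.*

*Proof.* (i) Fix $\omega$ and let $r=r_{\bar\Xi}(\omega)$. The row

$$
r'=\Big(h_1,\ h_2,\ 0,\ \sqrt{|t_1|^2+|t_2|^2}\Big)
$$

lies in $\mathcal R$. As $\pi_b=0$, we have $p_\omega(r')=p_\omega(r)-\psi(-i\omega)|t_1|^2\le p_\omega(r)$, so $r'$ is a minimizer too. If its last entry were nonzero, Lemma 1 would give $|W_\omega|>1$. Hence $t_1=t_2=0$. The rational functions $\bar T_{11}$ and $\bar T_{12}$ thus vanish on the imaginary axis, and therefore identically.

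(ii) By hypothesis $r_{\bar\Xi}(\omega)\in\mathcal R$ for all $\omega$, so $\bar\Xi\in\bar{\mathcal H}$. For any $\Xi\in\bar{\mathcal H}$ and any $\omega$ we have $p_\omega(r_{\bar\Xi}(\omega))\le p_\omega(r_\Xi(\omega))$. Taking suprema gives $C(\bar\Xi)\le C(\Xi)$.

(iii) By (i) and (4), the identity

$$
\bar H_{11}\bar H_{11}^\sim+\bar H_{12}\bar H_{12}^\sim=1 \tag{9}
$$

holds on the imaginary axis, and by rationality it holds identically. Consequently,

$$
H_p=\begin{bmatrix}\bar H_{11}&\bar H_{12}\\-\bar H_{12}^\sim&\bar H_{11}^\sim\end{bmatrix}
$$

satisfies $H_pH_p^\sim=I$. The passive equalizer $\Delta(H_p,0)$ has the same first row as $\bar\Xi$, and hence the same cost. By (ii) and the inclusion $\mathcal H\subseteq\bar{\mathcal H}$, it is optimal in (6). ∎

*Remark 1.* In [1], identity (9) is an extra hypothesis of part (iii), and the proof shows that it holds automatically. The standing assumptions $\psi(i\omega)>0$ and $G_{11}(i\omega)\ne0$ of [1] were not needed either. As in [1], the passive equalizer may be noncausal.

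### B. Squeezed input, $\pi_b\ne0$: Optimal equalizers of a static channel with $0<|G_{11}|<1$ are active

For a static channel, $p_\omega$, $W_\omega$ and $\psi(i\omega)$ do not depend on $\omega$, and we write $p$, $W$ and $\psi$. We first check that (4) is the only restriction on the first row of a static equalizer.

**Lemma 2.** *Every $r\in\mathcal R$ is the first row of a constant matrix $\Xi_r\in\mathcal H$.*

*Proof.* Put $m=h_1^*t_2-h_2^*t_1$. Choose $\beta$ with $|\beta|=1$ and $\beta m^*=m$, and let $\Xi_r=\Delta(H,T)$, where

$$
H=\begin{bmatrix}h_1&h_2\\-h_2^*&h_1^*\end{bmatrix},\qquad
T=\begin{bmatrix}t_1&t_2\\ \beta t_2^*&-\beta t_1^*\end{bmatrix}.
$$

Then $HH^\dagger=(|h_1|^2+|h_2|^2)I$ and $TT^\dagger=(|t_1|^2+|t_2|^2)I$, so $HH^\dagger-TT^\dagger=I$ by (4). The off-diagonal entries of $HT^T$ are $\beta m^*$ and $m$, so $HT^T$ is symmetric. Therefore

$$
\Xi_rJ\Xi_r^\dagger=J\,\Delta\big(HH^\dagger-TT^\dagger,\ HT^T-TH^T\big)=J\,\Delta(I,0)=J. \qquad ∎
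$$

The next theorem contains [1, Theorem 2]. There, $\Xi_0$ is assumed to be proper and rational, and the first conclusion is that the transfer function $T_{0,11}$ is nonzero.

**Theorem 2.** *Let the channel be static with $0<|G_{11}|<1$, and let $\pi_b\ne0$. If $\Xi_0=\Delta(H_0,T_0)\in\mathcal H$ is optimal in (6), then $T_{0,11}(i\omega)\ne0$ for every real $\omega$. Moreover, the optimal cost is attained by a static equalizer in $\mathcal H$ with $T_{11}\ne0$ and $H_{12}T_{12}=0$.*

*Proof.* Fix any $\omega$ and let $r=r_{\Xi_0}(\omega)$. By Lemma 2 and the optimality of $\Xi_0$,

$$
C(\Xi_r)=p(r)\le C(\Xi_0)\le C(\Xi_{r'})=p(r')\qquad\text{for all } r'\in\mathcal R .
$$

Thus the static equalizer $\Xi_r$ is optimal, and $r$ minimizes $p$ over $\mathcal R$. Lemma 1 gives $h_2t_2=0$. It remains to show that $t_1\ne0$.

Suppose $t_1=0$. Put $c=\pi_b(h_1G_{11}-1)G_{11}$ and $\tau=-c/(1+\psi)$. The row

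$$
r'=\Big(h_1,\ \sqrt{|h_2|^2+|\tau|^2},\ \tau,\ t_2\Big)
$$

lies in $\mathcal R$, and by (5),

$$
0\le p(r')-p(r)=(1+\psi)|\tau|^2+2\,\mathrm{Re}(c\tau^*)=-\frac{|c|^2}{1+\psi}.
$$

Hence $c=0$. Since $\pi_bG_{11}\ne0$, this means $h_1G_{11}=1$. In particular $|h_1|>1$, so (4) forces $t_2\ne0$, and Lemma 1 gives $h_1=W$. But $G_{12}\ne0$ by (1), so (2) and (8) yield

$$
1=h_1G_{11}=WG_{11}=\frac{(1+\sigma_b^2)|G_{11}|^2}{(1+\sigma_b^2)|G_{11}|^2+(1+\sigma_w^2)|G_{12}|^2}<1,
$$

a contradiction. ∎

*Remark 2.* For the channel and input of Theorem 2, an optimal equalizer always exists. Indeed, $F_b\ge0$ implies

$$
p(r)\ge(1+\sigma_w^2)|G_{12}|^2|h_1|^2+|h_2|^2,
$$

while $|t_1|^2+|t_2|^2\le|h_1|^2+|h_2|^2$ on $\mathcal R$. The sublevel sets of $p$ in $\mathcal R$ are therefore compact. So $p$ has a minimizer $r$, and $\Xi_r$ solves (6).

The advantage over passive equalizers is also strict. Their first rows lie on the compact sphere $\{r\in\mathcal R: t_1=t_2=0\}$, which by the proof above contains no minimizer of $p$ over $\mathcal R$. Hence $\min_{\mathcal H}C<\inf_{\mathcal H_p}C$.

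*Remark 3.* Following [1], we have taken frequency responses to be defined at every real $\omega$. One may also admit rational equalizers with poles on the imaginary axis, omitting those finitely many frequencies from the supremum in (6). Theorem 1 is unaffected, because $p_\omega(r_{\bar\Xi}(\omega))$ is continuous in $\omega$. Theorem 2 and its proof then apply at every frequency that is not a pole of $\Xi_0$.

## V. Conclusions

Both theorems of [1] follow from the absence of the coefficient $T_{12}$ from the error spectrum. A frequency-wise minimizer with $T_{11}=0$ and $T_{12}\ne0$ must use the Wiener gain, and that gain must exceed one in modulus. In the thermal theorem, the hypothesis excludes such a gain. In the squeezed theorem, a minimizer with $T_{11}=0$ would have to invert the channel exactly, which the Wiener gain of a lossy channel never does.

The arguments concern scalar fields and the cost (6). They do not address the causality of the passive equalizer in Theorem 1. Causal passive designs are studied in [3], [4].
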